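# The Sample Complexity of Escaping Disparate Equilibria under Rational Investment

Claude

*Autonomous unpublished manuscript*

## Abstract

When individuals acquire qualifications only if the deployed rule rewards them, an unrewarded group produces no qualified examples, and the institution has nothing from which to learn a better rule. We ask how many individuals an institution must interact with to leave such an equilibrium. We work in the model of Liu et al. (2020), with a known Lipschitz cost distribution and with features and rules of polynomial description length.

When some rule is perfect for all groups and the groups share a cost distribution, we give a complete characterization: polynomially many individuals suffice if and only if one parameter, defined by the sparse averaging samplers inside the class of rules, is polynomial. The upper bound holds for any number of unobserved groups and with selective labels. The lower bound holds for a single group with all labels revealed. For linear rules, polynomially many individuals suffice exactly when the cost distribution has a polynomial lower tail, whereas subsidizing polynomially many individuals always suffices. When costs differ across groups, not observing the groups can make escape exponentially slower. Without realizability, we show that polynomial escape is equivalent to agnostic statistical query learning, for a single group, costs with a polynomial lower tail, and classes closed under complement.

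## 1 Introduction

A rule used in hiring or admissions sorts today's applicants, and it also sets the return that tomorrow's applicants can expect from becoming qualified. Coate and Loury (1993) showed that this feedback can hold a group at a low qualification rate. Liu, Wilson, Haghtalab, Kalai, Borgs and Chayes (2020) brought the model to machine learning by allowing arbitrary features, arbitrary classes of assessment rules, and feature distributions that vary by group. They identified *realizability*, the existence of a rule that assesses everyone correctly, as a condition under which all groups attain the optimal qualification rate. Their institution knows the error rates of every rule exactly. They left open what happens with finitely many samples, and with labels that are seen only for accepted individuals.

Exact knowledge of error rates hides a basic difficulty. The true positive rate of a rule describes a group's qualified members, and at the most disparate equilibria some group has none. Accepting the whole group does not help, since unconditional acceptance gives nobody a reason to invest. The institution has to reward qualification *before it has seen what a qualified member of the group looks like*. So a good equilibrium may exist without being reachable.

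We determine when it is reachable. The institution may experiment with any sequence of rules, and we count the individuals it must interact with before it finds a rule that brings the qualification rate close to its optimum.

Our main result (Theorem 3.1) concerns realizable populations with a common, known, Lipschitz cost distribution. For every class of rules on a finite feature space and every such distribution, it identifies a parameter that we call the *depth*. The number of individuals needed is at least proportional to the depth, and at most polynomial in the depth and the description length. The upper bound does not depend on the number of groups, and the institution never needs to observe or even list them. The depth is controlled neither by VC dimension nor by statistical query complexity.

For linear rules in dimension $d$, the answer is decided by the individuals with the lowest costs (Theorem 4.1). It is polynomial in $d$ for uniform costs, $d^{\Theta(\log d)}$ for log-normal costs, and $2^{\Omega(d)}$ for costs bounded away from zero.

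Section 5 drops realizability and considers a single group. For costs with a polynomial lower tail and classes closed under complement, polynomial escape is equivalent to agnostic learning with statistical queries (Theorem 5.1). We also show that for linear rules, an arbitrarily small constant departure from realizability makes escape superpolynomial (Theorem 5.2).

**Interventions.** Liu et al. compare decoupling the rule by group with subsidizing investment. Our results separate the two in the realizable setting. With equal costs, observing and decoupling the groups yields at most a polynomial improvement in the worst case. With unequal costs, there is a class for which one bit of group information, used only in training, yields an exponential improvement (Theorem 4.2). Subsidies remove the dependence on the depth altogether (Proposition 4.3).

**Related work.** Our analysis of a single group builds on Feldman's (2017) characterization of statistical query complexity. Section 6 explains what we take from it and discusses other work on learning with endogenous behavior.

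## 2 A Model of Learning from Rational Individuals

We keep the individuals of Liu et al. unchanged and replace their fully informed institution by one that learns.

### 2.1 Notation

The feature space $\mathcal X$ is finite. A *rule* is a function $f:\mathcal X\to[0,1]$ giving the probability of acceptance. The institution has a class $\Theta$ of $\{0,1\}$-valued rules, not all constant. We call
$$\ell=1+\ln|\mathcal X|+\ln|\Theta|$$
the *description length*. We write $Pf$ for the expectation of $f$ under $P$, and $\mathrm{poly}(\cdot)$ for a quantity bounded by a fixed polynomial in its arguments.

A *population* is a finite set of groups $a$ with proportions $n_a$. Members of group $a$ draw their features from $P^1_a$ if they are qualified ($Y=1$), and from $P^0_a$ otherwise. The *advantage* of a rule on group $a$ is
$$\beta_a(f)=\mathrm{TPR}_a(f)-\mathrm{FPR}_a(f)=P^1_af-P^0_af .$$
A rule $h$ *separates* a pair of distributions $(Q^0,Q^1)$ if $Q^0h=0$ and $Q^1h=1$. The population is *realizable* if a single $h\in\Theta$ separates $(P^0_a,P^1_a)$ for all $a$.

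### 2.2 Model Description

**Individuals.** Acceptance pays $w$. An individual draws a cost $C$ with CDF $G$ and invests if $C<w\beta_a(f)$. With $g(z)=G(wz)$, the qualification rate of group $a$ is $g(\beta_a(f))$, and that of the population is
$$\pi(f)=\sum_a n_a\,g(\beta_a(f)).$$

**Assumption 1.** All groups have the same cost distribution. The function $g$ is $L$-Lipschitz for some $L\ge1$, with $g(0)=0$ and $g(1)>0$.

Assumption 1 holds throughout, except in Section 4.2, where costs vary by group. We say that $G$ has a *polynomial lower tail* if $g(z)\ge z^\kappa$ for some $\kappa$ and all small $z>0$.

**The institution.** The institution knows $\Theta$ and $g$ but not the population. At each step it announces a rule, which need not belong to $\Theta$. A fresh individual is drawn, decides whether to invest, and receives features $X$. The institution sees $X$ but not the group. With *selective labels* it sees $Y$ only if it accepts the individual, and with *full feedback* it always sees $Y$. After $N$ steps it outputs a rule $\hat f$. A *procedure* is any adaptive, randomized way of making these choices.

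**Escape.** If nobody invests, then rejecting everybody is optimal for the institution, and under that rule nobody invests. At the other extreme, a perfect rule gives every group the optimal rate $g(1)$. Let $N_\epsilon(\Theta,G)$ be the least $N$ for which some procedure with selective labels achieves
$$\pi(\hat f)\ge(1-\epsilon)\,g(1)$$
with probability at least $2/3$ on every realizable population. Such an outcome is also nearly balanced. By Markov's inequality, all but a $\sqrt\epsilon$ fraction of individuals belong to groups whose rate is at least $(1-\sqrt\epsilon)g(1)$.

**Statistical queries.** A statistical query (SQ) algorithm (Kearns, 1998) accesses a distribution of labeled examples by naming functions $\phi:\mathcal X\times\{0,1\}\to[0,1]$. For each it receives $\mathbb E\,\phi(X,Y)$ up to an additive error called the *tolerance*.

## 3 Escape under Realizability

The obstacle to escape is a family of possible qualified populations with two properties. Each is singled out sharply by its own rule, yet any rule fixed in advance favors almost none of them over the unqualified population.

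**Definition.** A *$(\gamma,K)$-sampler in $\Theta$* consists of a distribution $\mu$ on $\mathcal X$ and a finitely supported random pair $(h,P)$, where $h\in\Theta$ and $P$ is a distribution on $\mathcal X$, such that

1. $Ph=1$ and $\mu h\le 1/K$ always, and
2. $\Pr[Pf-\mu f>\gamma]\le1/K$ for every fixed rule $f$.

Let $K_\Theta(\gamma)$ be the supremum of the $K\ge 1$ for which such a sampler exists. The *depth* is
$$D(\Theta,G)=\inf_{0<\gamma<1}\ \max\Big\{K_\Theta(\gamma),\ \frac1{g(\gamma)}\Big\}.$$

Condition 2 is the defining property of an averaging sampler (Bellare and Rompel, 1994). Informally, $K_\Theta(\gamma)$ is the number of attempts needed to hit a rule of advantage $\gamma$, and $1/g(\gamma)$ is the wait until someone responds to that rule. The depth is finite, because taking $f$ to be the most likely $h$ shows that $K_\Theta(\gamma)\le\max\{|\Theta|,1/(1-\gamma)\}$.

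**Theorem 3.1 (Characterization of escape).** *Under Assumption 1, for every class $\Theta$ and every $\epsilon\in(0,1/2]$, the depth $D=D(\Theta,G)$ satisfies*
$$\frac{g(1)}{12L}\,D-1\ \le\ N_\epsilon(\Theta,G)\ \le\ \mathrm{poly}(D,L,\ell,1/\epsilon).$$
*The lower bound holds even for a single group with full feedback. The upper bound holds for any number of unobserved groups with selective labels, and the output belongs to $\Theta$.*

For fixed $G$ and classes of polynomial description length, escape is therefore polynomial if and only if the depth is. The lower bound also applies to an observed group inside a population whose other groups are fixed, since a procedure could simulate the other groups. Hence neither decoupled rules nor fairness constraints avoid it.

The proof is in Appendix B. For the upper bound we first isolate the task of finding a rewarding rule from unqualified individuals alone.

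**Definition.** A *$(\gamma,q,\tau)$-explorer* is a randomized algorithm that interacts with an unknown distribution $Q^0$ for at most $q$ rounds. In each round it names at most $q+|\Theta|$ rules and receives their expectations under $Q^0$ to within $\tau$. It then outputs a nonempty list of at most $q$ rules. Whenever a rule in $\Theta$ separates $(Q^0,Q^1)$, the list must contain, with probability at least $1/2$, a rule with $Q^1f-Q^0f\ge\gamma$.

**Lemma 3.2 (Exploration).** *If $K_\Theta(\gamma)<K$ and $0<\tau\le1/(3K)$, there is a $(\gamma-4\tau,q,\tau)$-explorer with $q=\mathrm{poly}(K,1/\tau,\ell)$.*

With one group this nearly finishes the proof, since a rewarding rule produces samples from $P^1$. With many groups, the rule may reach only a few of them. The institution then has to direct its search at the others, although it cannot tell who they are. The next lemma shows that it can do so.

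**Lemma 3.3 (Reaching unobserved groups).** *Under Assumption 1, suppose there is a $(\gamma,q,\tau)$-explorer with $g(\gamma)\ge\alpha>0$. Then $N_\epsilon(\Theta,G)\le\mathrm{poly}(q,1/\tau,1/\alpha,L,\ell,1/\epsilon)$, with output in $\Theta$. Apart from running the explorer and finding rules in $\Theta$ consistent with a sample, the procedure only evaluates rules and computes averages.*

The idea is to use who is *missing* from the unqualified pool. Groups that are served well by the current rule leave the pool at rate $g(1)$, and other groups leave it at a lower rate. Subtracting the right multiple of the original pool cancels the former. What remains is a mixture of the groups, each weighted by how far it falls short of the optimal rate. We run the explorer on this mixture, collect the qualified examples that its rules attract, and retrain. A potential argument bounds the number of repetitions independently of the number of groups.

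Two examples show that the depth differs from familiar measures of complexity.

**Lines.** Let $\Theta$ consist of the indicators of the non-vertical lines in $\mathbb F_p^2$, a class that Feldman (2017) used for SQ lower bounds. Its VC dimension is $2$. Let $\mu$ be uniform and let $P$ be uniform on a random line $h$. Then $\mu h=1/p$. The points of a random line are pairwise independent, so $Pf$ has mean $\mu f$ and variance at most $1/p$. Chebyshev's inequality gives $K_\Theta(\gamma)\ge p\gamma^2$. Since $g(\gamma)\le L\gamma$, we get $D\ge(p/L^2)^{1/3}$, which is exponential in $\ell$ for every fixed $G$.

**Parities.** Let $\Theta$ be the linear functions on $\mathbb F_2^d$, which have exponential SQ complexity (Kearns, 1998). Given $\mu$, choose a maximal linearly independent set among the $h$ with $\mu h\le1/K$, and let $f$ be their OR. Then $f\ge h$ for all such $h$, and $\mu f\le d/K$. Hence $K_\Theta(\gamma)\le d/(1-\gamma)$, and $D=O(d)$ for every fixed $G$.

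## 4 Costs of Investment and Interventions

### 4.1 Linear Assessment Rules

For $d\ge2$, let $\mathrm{Lin}_d$ be the class of affine threshold rules on $\{0,1,\dots,4^{d^2}\}^d$. Its description length is polynomial in $d$.

**Theorem 4.1 (Linear rules).** *Under Assumption 1:*

1. *There is an absolute constant $c$ such that $N_\epsilon(\mathrm{Lin}_d,G)\le\mathrm{poly}\big(d,L,1/\epsilon,1/g(d^{-c})\big)$. The running time obeys the same bound.*
2. *For every $z\in(0,1)$, $D(\mathrm{Lin}_d,G)\ge\min\{e^{2z^2\lfloor d/2\rfloor},\,1/g(z)\}$.*

*Consequently, for fixed $G$ and $\epsilon\le1/2$, $N_\epsilon(\mathrm{Lin}_d,G)$ is polynomial in $d$ if and only if $G$ has a polynomial lower tail.*

The proof is in Appendix C. In high dimension, a rule found without qualified examples can be guaranteed only a small advantage. Escape then depends on individuals for whom a small advantage is enough. Table 1 gives three cases. They can have the same value of $G(w)$, and hence the same optimal equilibrium.

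| Cost distribution | Individuals needed |
|---|---|
| Uniform on $[0,1]$ | $d^{O(1)}$ |
| Log-normal | $d^{\Theta(\log d)}$ |
| Bounded away from zero | $2^{\Omega(d)}$ |

*Table 1: Worst-case escape with linear rules under realizability, for fixed $\epsilon\le 1/2$.*

### 4.2 Unequal Costs and the Value of Group Information

The cancellation behind Lemma 3.3 uses the fact that all well-served groups invest at the same rate. We now show that equal costs are needed for the theorem itself, and not only for its proof.

Let $w=1$. Each group has one of two *cost types*: low, with costs uniform on $[0,1]$, or high, with costs uniform on $[0,2]$. Write $g_a$ for the response function of group $a$. The optimal qualification rate is $\pi^{\max}=\sum_an_ag_a(1)$.

**Theorem 4.2 (Unequal costs).** *For every large $k$ divisible by $4$, there is a class with $\ell=O(k)$ whose depth is $O(k^2)$ for each cost type, and for which the following holds on realizable populations with full feedback.*

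1. *If the institution observes each individual's cost type, then $\mathrm{poly}(k,1/\epsilon)$ individuals suffice to find, with probability $2/3$, a single rule in $\Theta$ with qualification rate at least $(1-\epsilon)\pi^{\max}$.*
2. *If it does not, then reaching $0.95\,\pi^{\max}$ with probability $2/3$ on every such population requires $2^{\Omega(k)}$ individuals.*

The proof is in Appendix D. In the hard population, a tenth or more of the individuals form a group that almost never invests. The features of its unqualified members would reveal how to reach it. However, the sizes and costs of the other groups, of which there are $2^{\Theta(k)}$, offset these features under every rule the institution can announce.

### 4.3 Subsidizing Investment

Suppose an outside party can pay randomly chosen individuals enough that they become qualified.

**Proposition 4.3 (Subsidies).** *Let the population be realizable and let $m=\lceil\frac{2L}{\epsilon g(1)}\ln(6|\Theta|)\rceil$. Take $m$ subsidized individuals, and $m$ others who face a constant rule. With probability at least $2/3$, every $h\in\Theta$ consistent with their labels satisfies $\pi(h)\ge(1-\epsilon)g(1)$.*

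*Proof.* The two samples are drawn from $\sum_an_aP^1_a$ and $\sum_an_aP^0_a$. Put $\eta=\epsilon g(1)/(2L)$. Except with probability $2|\Theta|e^{-\eta m}\le1/3$, every consistent $h$ has error at most $\eta$ on both mixtures. Then $g(1)-\pi(h)\le L\sum_an_a(1-\beta_a(h))\le2L\eta$. ∎

For linear rules and costs bounded away from zero, polynomially many subsidies thus achieve what any policy of assessment alone needs exponentially many individuals to achieve.

## 5 Beyond Realizability: An Equivalence with Statistical Queries

We now consider a single group, as would arise after decoupling, with arbitrary distributions $P^0$ and $P^1$. Let $(\Theta_d)$ be a sequence of classes with $\ell\le\mathrm{poly}(d)$.

Call the sequence *agnostically escapable* if, for all $(P^0,P^1)$, some procedure that does not depend on $(P^0,P^1)$ and uses $\mathrm{poly}(d,1/\epsilon)$ individuals achieves
$$\pi(\hat f)\ge\max_{h\in\Theta_d}\pi(h)-\epsilon$$
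with probability at least $2/3$. Call it *agnostically SQ learnable* if an algorithm with $\mathrm{poly}(d,1/\epsilon)$ queries of tolerance $1/\mathrm{poly}(d,1/\epsilon)$ finds, with probability at least $2/3$ under every labeled distribution, a rule whose classification error is within $\epsilon$ of the best in $\Theta_d$. Neither definition restricts running time.

**Theorem 5.1 (Equivalence).** *Fix $G$ that satisfies Assumption 1 and has a polynomial lower tail. Suppose each $\Theta_d$ is closed under $h\mapsto1-h$. Then $(\Theta_d)$ is agnostically escapable if and only if it is agnostically SQ learnable. This holds both with selective labels and with full feedback.*

The institution sees individual records, but in this sense it can do no more than an algorithm that sees only approximate averages.

Liu et al. (Theorem 3.2) show that near-realizability is almost as good as realizability when the institution is fully informed and the initial qualification rate is not extreme. This is no longer true when the institution has to learn.

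**Theorem 5.2 (Near-realizability is not enough).** *Under Assumption 1, fix $\eta\in(0,1/2)$. There is $c_\eta>0$ such that, for all large $d$ and every procedure using $N$ individuals with full feedback, some single-group population on $\{0,1\}^d$ has a linear rule with $\mathrm{TPR}\ge1-\eta$ and $\mathrm{FPR}\le\eta$, and yet*
$$\mathbb E\,\pi(\hat f)\le L(N+1)\exp\!\big(-c_\eta(\log d/\log\log d)^2\big).$$

Both proofs are in Appendix E.

## 6 Related Work

The investment model descends from Arrow (1973) and Coate and Loury (1993), and we use the form given to it by Liu et al. (2020). Jung et al. (2020), Somerstep et al. (2024) and Penn and Patty (2025, 2026) study which rules an institution should choose when it anticipates individuals' responses, and how fair those rules are. Our question is how much experimentation it takes to find a good rule.

Selective labels are usually addressed by accepting additional applicants (Bechavod et al., 2019; Kilbertus et al., 2020), and we use the same device. It recovers labels that exist but are unseen. It does not affect our lower bounds, in which the qualified individuals do not yet exist.

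Our problem is an instance of performative prediction (Perdomo et al., 2020). Jagadeesan et al. (2022) give general regret bounds for that framework in terms of a covering dimension of the parameter space, and Anagnostides et al. (2026) prove computational hardness of finding stable points. Our bounds are information-theoretic and match, up to a polynomial, for each class separately. Attias et al. (2025) and Filmus et al. (2026) study PAC learning when individuals improve or manipulate their features. There, a training sample from an underlying distribution is available to the learner. Here every positive example must be induced by the learner.

The closest technical work is Feldman (2017). The quantity $K_\Theta$ is a one-sided, sparse variant of his randomized statistical dimension. Lemma 3.2 and the converse in Theorem 5.1 follow his method of combining a minimax argument with reconstruction by multiplicative weights (see also Hardt and Rothblum, 2010). Running an algorithm on uninformative answers is standard in the SQ literature (Kearns, 1998; Daniely and Feldman, 2019). Theorem 5.1 is in the spirit of the equivalence between SQ learning and local privacy (Kasiviswanathan et al., 2011). Theorem 5.2 uses an idea of Daniely (2016), that a parity agrees on most inputs with a polynomial threshold function of low degree. To our knowledge, the link between these tools and rational investment, the reduction for unobserved groups, and the separation for unequal costs are new.

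## 7 Discussion and Future Work

Our results support three conclusions.

1. Realizability ensures that a good equilibrium exists. With a common cost distribution, the depth decides whether it can be found.
2. Unobserved differences in features cost at most a polynomial under realizability, while unobserved differences in costs can cost an exponential.
3. A subsidy does more than shift incentives. It creates training data that may be infeasible to obtain through any choice of assessment rules.

The results have limits. The lower bounds are worst-case, and they use the assumption that nobody invests without a reward. We have not optimized the polynomials, and the general procedure of Theorem 3.1 need not be computationally efficient. It also announces experimental rules, which an institution may not be permitted to use. We do not know whether the dependence on $\ln|\mathcal X|$ can be removed, or what characterizes escape for unobserved groups without realizability.

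## Appendix A. Three Standard Tools

**Lemma A.1 (Null runs).** *Let the population be random, with finite support. Suppose that for each rule $f$ there is a law $\Lambda_f$ on $\mathcal X\times\{0,1\}$, not depending on the population, whose expected total variation distance from the true law of $(X,Y)$ under $f$ is at most $\delta$. Let $v(f)\in[0,1]$ depend on the population and satisfy $\mathbb E\,v(f)\le\delta$ for each fixed $f$. Then every $N$-step procedure satisfies $\mathbb E\,v(\hat f)\le(N+1)\delta$.*

*Proof.* In the *null run*, answer each announced rule $f$ with a draw from $\Lambda_f$. The rules and output of this run are independent of the population. Couple it with the true run, using the same internal randomness and a maximal coupling at each step for as long as the histories agree. The runs first differ at any given step with probability at most $\delta$. If they never differ, they have the same output, and the null output has expected $v$ at most $\delta$. ∎

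**Lemma A.2 (Multiplicative weights).** *Let $Q$ be a distribution on $\mathcal X$ and let $\mu_1$ be uniform. Suppose $\mu_{s+1}\propto\mu_se^{4\tau f_s}$, where each $f_s$ is a rule with $Qf_s-\mu_sf_s\ge\tau$. Then there are at most $\ln|\mathcal X|/(2\tau^2)$ updates.*

*Proof.* By Hoeffding's lemma,
$$\mathrm{KL}(Q\|\mu_s)-\mathrm{KL}(Q\|\mu_{s+1})=4\tau Qf_s-\ln\mu_s(e^{4\tau f_s})\ge4\tau(Qf_s-\mu_sf_s)-2\tau^2\ge2\tau^2 .$$
The divergence is nonnegative and starts at no more than $\ln|\mathcal X|$. ∎

The *balanced mixture* of $(Q^0,Q^1)$ draws a uniform label $y$ and then $X\sim Q^y$. A rule $f$ has error $\frac12(1-Q^1f+Q^0f)$ on it.

**Lemma A.3 (From queries to rules).** *Consider an SQ algorithm with $q$ queries of tolerance $1/q$. Using the expectations of $q$ adaptively chosen rules under $Q^0$, each to within $1/(2q)$, one can produce a list of at most $2q+1$ rules with the following property. Suppose that on the balanced mixture of $(Q^0,Q^1)$ the algorithm finds a rule with $Q^1f-Q^0f\ge\gamma$ with probability at least $2/3$. Then, with probability at least $2/3$, the list contains a rule with $Q^1f-Q^0f\ge\min\{\gamma,1/q\}$.*

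*Proof.* Write $\phi_y=\phi(\cdot,y)$. Answer each query $\phi$ with the estimate of $Q^0(\frac12\phi_0+\frac12\phi_1)$. Put $\phi_1$ and $1-\phi_1$ on the list, and at the end add the algorithm's output. An answer is within tolerance for the balanced mixture unless $|Q^1\phi_1-Q^0\phi_1|>1/q$. Compare this run with one that corrects every invalid answer. The corrected run succeeds with probability at least $2/3$. Either the two runs coincide, or the first corrected query has put a suitable rule on the list. ∎

## Appendix B. Proof of Theorem 3.1

### B.1 The lower bound

The bound is trivial if $D\le1/g(1)$. Otherwise fix $K$ with $1/g(1)<K<D$, and choose $\gamma\in(0,1)$ with $g(\gamma)=1/K$. By the definition of $D$ we have $K_\Theta(\gamma)>K$, so there is a $(\gamma,K)$-sampler $\mu,(h,P)$.

Consider the random single-group population with $P^1=P$ and $P^0=\mu(\cdot\mid h=0)$. It is realizable, and $P^0$ is within total variation distance $1/K$ of $\mu$. For each fixed rule $f$,
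$$\mathbb E\,\pi(f)\le\mathbb E\,g(Pf-\mu f)+\frac LK\le g(\gamma)+\frac1K+\frac LK=\frac{L+2}K .$$
Let $\Lambda_f$ draw $X\sim\mu$ and set $Y=0$. Its distance from the true law is at most $\pi(f)+1/K$. Lemma A.1 with $v=\pi$ and $\delta=4L/K$ gives $\mathbb E\,\pi(\hat f)\le4L(N+1)/K$.

A successful procedure has $\mathbb E\,\pi(\hat f)\ge g(1)/3$. Hence $N+1\ge g(1)K/(12L)$, and we let $K$ tend to $D$. ∎

### B.2 Proof of Lemma 3.2

Given $\mu$, call a pair $(h,P)$ *admissible* if $h\in\Theta$, $Ph=1$ and $\mu h\le1/K$. We first claim that there is a distribution $\mathcal F_\mu$ over rules such that
$$\Pr_{f\sim\mathcal F_\mu}[Pf-\mu f>\gamma-\tau]\ge1/K\quad\text{for every admissible }(h,P).\tag{1}$$
If no pair is admissible, any distribution will do. Otherwise choose a finite set of admissible pairs that approximates every admissible $P$ to within $\tau$ in total variation. Consider the game in which one player picks a pair from this set, the other picks a rule, and the latter wins if $Pf-\mu f>\gamma$. The rules induce finitely many payoff vectors, so the game is finite. There is no $(\gamma,K)$-sampler, so against every mixture of pairs some rule wins with probability greater than $1/K$. The minimax theorem gives a mixture of rules that does so against each pair in the set, and (1) follows.

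Let $S=\lfloor\ln|\mathcal X|/(2\tau^2)\rfloor+1$ and $m=\lceil K\ln(2S)\rceil$. The explorer starts from the uniform distribution $\mu_1$. In round $s\le S$ it draws $m$ rules from $\mathcal F_{\mu_s}$ and queries them together with all of $\Theta$.

- If every answer is within $2\tau$ of the corresponding expectation under $\mu_s$, it outputs the $m$ rules.
- Otherwise, a violating rule or its complement satisfies $Q^0f-\mu_sf>\tau$, and the explorer updates $\mu_s$ as in Lemma A.2.

By that lemma it halts within $S$ rounds.

Let $h\in\Theta$ separate $(Q^0,Q^1)$. Call round $s$ unlucky if $\mu_sh\le1/K$ and none of its $m$ rules has $Q^1f-\mu_sf>\gamma-\tau$. By (1), some round is unlucky with probability at most $Se^{-m/K}\le1/2$.

In the final round, $|Q^0f-\mu_sf|\le3\tau$ for every queried rule. In particular $\mu_sh\le3\tau\le1/K$. Unless this round is unlucky, one of the output rules has $Q^1f-Q^0f\ge\gamma-4\tau$. Take $q=\max\{S,m\}$. ∎

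### B.3 Proof of Lemma 3.3

We assume full feedback until Step 5.

**Step 1: Querying the groups that fall short.** For a rule $h$, define the shortfalls
$$r_a=g(1)-g(\beta_a(h))\in[0,1],\qquad r=\sum_an_ar_a=g(1)-\pi(h).$$
When $r>0$, let $Q^y=\frac1r\sum_an_ar_aP^y_a$ for $y\in\{0,1\}$. The rule that realizes the population separates $(Q^0,Q^1)$.

Let $M_hf$ be the expectation of $f(X)\mathbf 1\{Y=0\}$ when $h$ is announced, and let $M_0f$ be the same quantity when the zero rule is announced. Then
$$M_hf=\sum_an_a\big(1-g(\beta_a(h))\big)P^0_af,\qquad M_0f=\sum_an_aP^0_af,$$
and therefore
$$r\cdot Q^0f=M_hf-(1-g(1))\,M_0f.\tag{2}$$
The right side can be estimated without observing groups, and $f=1$ gives $r$ itself. Suppose $r\ge\epsilon\alpha/2$. By Hoeffding's inequality, one round of the explorer's queries to $Q^0$ can then be answered to within $\tau$, with failure probability $\delta$, from $O\big((\epsilon\alpha\tau)^{-2}\log((q+|\Theta|)/\delta)\big)$ fresh individuals.

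**Step 2: A good rule attracts these groups.** Suppose $Q^1f-Q^0f\ge\gamma$. If $a$ is drawn with probability $n_ar_a/r$, then $\beta_a(f)$ has mean at least $\gamma$. Let $t=\alpha/(2L)$. We have $t\le\gamma$ because $\alpha\le g(\gamma)\le L\gamma$, and so
$$\beta_a(f)\le\gamma-t+\mathbf 1\{\beta_a(f)\ge\gamma-t\}.$$
Thus $\beta_a(f)\ge\gamma-t$ with probability at least $t$. On this event $g(\beta_a(f))\ge\alpha/2$. Hence
$$\sum_an_ar_a\,g(\beta_a(f))\ge\frac{r\alpha^2}{4L}.\tag{3}$$

**Step 3: The procedure.** Set
$$\rho=\frac{\epsilon\alpha^3}{8Lq},\qquad J=\Big\lceil\frac{20}\rho\Big\rceil,\qquad\eta=\frac\rho{4LJ},\qquad m=\Big\lceil\frac{\ln(20J|\Theta|)}\eta\Big\rceil .$$
Start with any $h_1\in\Theta$ and an empty training set. In phase $j=1,\dots,J$:

1. Estimate the shortfall $r$ of $h_j$ to within $\epsilon g(1)/4$. If the estimate is at most $3\epsilon g(1)/4$, stop and output $h_j$.
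2. Run the explorer on the distribution $Q^0$ defined by $h_j$, using (2). Let $F_j$ be its list.
3. Add to the training set $m$ individuals who each face a uniformly random rule from $F_j$, and $m$ individuals who face the zero rule.
4. Let $h_{j+1}\in\Theta$ be consistent with the whole training set. Such a rule exists by realizability.

With polynomially many individuals, all estimates in items 1 and 2 are accurate except with probability $0.1$. We analyze the process in which any inaccurate estimate is replaced by the exact value. If this process stops, then $r\le\epsilon g(1)$, as required. If it continues, then $r\ge\epsilon g(1)/2\ge\epsilon\alpha/2$, so Step 1 applies.

**Step 4: The procedure stops.** Let $r_{j,a}$ be the shortfall of group $a$ under $h_j$. Let
$$u_{j,a}=\frac1{|F_j|}\sum_{f\in F_j}g(\beta_a(f))$$
be its investment rate under a random rule from $F_j$. Call a phase *successful* if its list contains a rule with $Q^1f-Q^0f\ge\gamma$. By (3), a successful phase satisfies
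$$\sum_an_a\,r_{j,a}u_{j,a}\ge\rho.\tag{4}$$

An individual facing a random rule from $F_i$ is qualified and rejected by $h$ with probability $\sum_an_au_{i,a}(1-P^1_ah)$. An individual facing the zero rule is unqualified and accepted by $h$ with probability $\sum_an_aP^0_ah$. Take a union bound over $\Theta$ and the $2J$ batches. Except with probability $2J|\Theta|e^{-\eta m}\le0.1$, both quantities are at most $\eta$ for $h=h_j$ whenever $i<j$. Since $r_{j,a}\le L(1-P^1_ah_j+P^0_ah_j)$, it follows that
$$\sum_an_a\,r_{j,a}u_{i,a}\le2L\eta\qquad\text{for all }i<j.\tag{5}$$

Consider the nondecreasing potential
$$\Psi_j=\sum_an_a\max_{i\le j}u_{i,a}\in[0,1],\qquad\Psi_0=0 .$$
Because $r_{j,a}\in[0,1]$, inequalities (4) and (5) show that in a successful phase
$$\Psi_j-\Psi_{j-1}\ \ge\ \sum_an_ar_{j,a}\Big(u_{j,a}-\sum_{i<j}u_{i,a}\Big)\ \ge\ \rho-2L\eta J=\frac\rho2 .$$
So at most $2/\rho\le J/10$ phases are successful.

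Each phase that does not stop is successful with conditional probability at least $1/2$. By the Azuma–Hoeffding inequality, the probability of completing $J\ge20$ phases with at most $J/10$ successes is at most $e^{-0.32J}<0.1$. The total failure probability is at most $0.3$.

**Step 5: Selective labels.** Let $\xi=\epsilon\alpha/(4L)$. In place of $f$, announce $\xi+(1-\xi)f$: an independent lottery accepts the individual with probability $\xi$, and otherwise $f$ is applied. Repeat the announcement until someone wins the lottery, and keep only that observation.

This simulates full feedback for the response function $\tilde g(z)=g((1-\xi)z)$. This function is $L$-Lipschitz and satisfies $g-\epsilon\alpha/4\le\tilde g\le g$ on $[-1,1]$. Run Steps 1–4 with $\tilde g$, $\alpha/2$ and $\epsilon/2$. On success the output satisfies
$$\pi(h)\ge(1-\epsilon/2)\,\tilde g(1)\ge(1-\epsilon)\,g(1).$$
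Each observation costs $1/\xi$ individuals in expectation. Cutting the run off at $100$ times the resulting bound on its expected length adds at most $0.01$ to the failure probability, which stays below $1/3$. ∎

### B.4 The upper bound

Let $K=2D$, and choose $\gamma$ with $K_\Theta(\gamma)<K$ and $g(\gamma)>1/K$. Apply Lemma 3.2 with $\tau=1/(8LK)$. Since $g(\gamma-4\tau)\ge1/(2K)$, Lemma 3.3 applies with $\alpha=1/(2K)$. ∎

## Appendix C. Proof of Theorem 4.1

**Part 1.** We use the following known result. Halfspaces over points of $\mathbb R^d$ with $b$-bit coordinates can be learned to error $1/4$, under every distribution, by an SQ algorithm whose running time, number of queries and inverse tolerance are $\mathrm{poly}(d,b)$ (Blum et al., 1998; Dunagan and Vempala, 2008; see Balcan and Feldman, 2015, for the SQ implementation).

Error $1/4$ on a balanced mixture means advantage at least $1/2$. Lemma A.3 therefore gives a polynomial-time $(1/q,\,2q+1,\,1/(2q))$-explorer with $2\le q\le d^c$. Apply Lemma 3.3, finding consistent halfspaces by linear programming.

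**Part 2.** We use the neighborliness of the moment curve. Let $\mu$ be uniform on the points $(i,i^2,\dots,i^d)$ for $1\le i\le4^d$, and let $s=\lfloor d/2\rfloor$. Draw $i_1,\dots,i_s$ independently and uniformly, and let $P$ be the empirical distribution of the corresponding points.

The inequality $\prod_{j\le s}(i-i_j)^2\le0$ is affine in $(i,\dots,i^d)$. It defines a rule $h\in\mathrm{Lin}_d$ with $Ph=1$ and $\mu h\le s/4^d\le e^{-2s}$. For each fixed $f$, Hoeffding's inequality gives $\Pr[Pf-\mu f>\gamma]\le e^{-2\gamma^2s}$. Hence $K_{\mathrm{Lin}_d}(\gamma)\ge e^{2\gamma^2s}$. This is at least $e^{2z^2s}$ when $\gamma\ge z$, while $1/g(\gamma)\ge1/g(z)$ when $\gamma\le z$.

**Consequences.** A polynomial lower tail makes the bound in part 1 polynomial. Conversely, if $N_\epsilon$ is polynomial, then so is $D$ by Theorem 3.1. Part 2 with $z=d^{-1/3}$ then gives $g(d^{-1/3})\ge d^{-O(1)}$ for all large $d$. Since $g$ is monotone, it has a polynomial lower tail.

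For log-normal costs, $\ln(1/g(z))=\Theta(\ln^2(1/z))$ as $z\to0$, so part 1 and part 2 with $z=d^{-1/3}$ give $d^{\Theta(\log d)}$. For costs bounded away from zero, apply part 2 with a fixed $z$ for which $g(z)=0$. ∎

## Appendix D. Proof of Theorem 4.2

### D.1 The class

Let $m=2^{k/2}$, $s=2^{k/4}$ and $\mathcal X=[m]\cup\{\star\}$. For each $x\in[m]$, let $c_x\subseteq[k]^2$ be the graph of an independent uniformly random function from $[k]$ to $[k]$. For $y\in[m]$, let
$$B_y=\{x\in[m]:c_x\cap c_y=\emptyset\},$$
and let $U_y$ be uniform on $B_y$. Let $R_y$ be the empirical distribution of $s$ independent draws from $U_y$. For large $k$ we can fix these choices so that:

- **(a)** $|B_y|\ge m/5$ for every $y$.
- **(b)** Every $T\subseteq[k]^2$ with $|T|\le k^2/2$ contains $c_x$ for fewer than $3k$ indices $x$.
- **(c)** $\frac1m\sum_y|R_yf-U_yf|\le2/\sqrt s$ for every rule $f$.

For (a), given $c_y$, the other graphs avoid it independently, each with probability $(1-1/k)^k\ge1/4$. Hoeffding's inequality and a union bound show that (a) fails with probability $o(1)$.

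For (b), a random graph lies in $T$ with probability at most $2^{-k}$, by the AM–GM inequality. So (b) fails with probability at most $2^{k^2}m^{3k}2^{-3k^2}=2^{-k^2/2}$.

For (c), fix the graphs. For a given $f$, the average has expectation at most $1/(2\sqrt s)$, and each of the $ms$ draws affects it by at most $1/(ms)$. By McDiarmid's inequality it exceeds $2/\sqrt s$ with probability at most $e^{-2m}$. The average is convex in $f$, so a union bound over the $2^m$ Boolean functions on $[m]$ suffices.

Let $h_y$ be the indicator of $\operatorname{supp}R_y\cup\{\star\}$, and let $\Theta=\{h_y:y\in[m]\}$. Then $\ell=O(k)$.

### D.2 The depth is small

Let $\gamma=1/(4k^2)$, and suppose there is a $(\gamma,K)$-sampler with $K>5k^2$. We find fewer than $K$ rules, depending only on $\mu$, such that every outcome $(h_y,P)$ has $Pf-\mu f>\gamma$ for one of them. By a union bound, this contradicts the definition of a sampler.

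For $e\in[k]^2$ let $A_e=\{x:e\in c_x\}$, and let $T=\{e:\mu(A_e)>\gamma\}$.

*Suppose $|T|\ge k^2/2$.* If $c_y$ contains some $e\in T$, then $h_y$ vanishes on $A_e$, and $f=1-\mathbf 1_{A_e}$ works. Otherwise $c_y$ lies in the complement of $T$. By (b) there are fewer than $3k$ such $y$, and $f=h_y$ works for each. This uses at most $k^2+3k$ rules.

*Suppose $|T|<k^2/2$.* The points $x$ with $c_x\not\subseteq T$ have total mass at most $k^2\gamma=1/4$, and $\mu(\star)\le1/K\le1/4$. By (b), some $x$ has $\mu(x)\ge1/(6k)>\max\{\gamma,1/K\}$. Every $h_y$ in the sampler rejects $x$, so the single rule $1-\mathbf 1_{\{x\}}$ works.

Thus $K_\Theta(\gamma)\le5k^2$, and the depth is at most $8k^2$ for either cost type.

### D.3 Observed cost types

Each type forms a realizable population satisfying Assumption 1. Run the procedure of Theorem 3.1 three times on each type, ignoring individuals of the other type. Abandon a run after $\mathrm{poly}(k,1/\epsilon)$ individuals. With probability at least $0.99$, no run on a type of mass at least $\epsilon$ is abandoned.

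Let $u_a$ be the largest qualification rate of group $a$ under the at most six rules obtained. With probability at least $0.9$, we have $\sum_an_a(g_a(1)-u_a)\le2\epsilon$.

Now collect $O(k/\epsilon)$ examples under each of these rules and under the zero rule, and output a consistent $h\in\Theta$. As in Step 4 of Appendix B.3, with probability at least $0.9$,
$$\sum_an_au_a(1-P^1_ah)\le\epsilon\qquad\text{and}\qquad\sum_an_aP^0_ah\le\epsilon .$$
Both response functions are linear on $[0,1]$, so
$$g_a(1)-g_a(\beta_a(h))\le g_a(1)(1-\beta_a(h))\le(g_a(1)-u_a)+u_a(1-P^1_ah)+P^0_ah .$$
The total shortfall is at most $4\epsilon\le8\epsilon\,\pi^{\max}$. Rescaling $\epsilon$ proves part 1.

### D.4 Unobserved cost types

Draw $y$ uniformly from $[m]$, and consider the following preliminary population.

| Group | Mass | Cost type | $P^0$ | $P^1$ |
|---|---|---|---|---|
| the excluded group | $\lvert B_y\rvert/(2m)$ | low | $U_y$ | $R_y$ |
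| one for each $x\in B_y$ | $1/(2m)$ | low | $\delta_x$ | $\delta_\star$ |
| one for each $x\in[m]\setminus B_y$ | $1/m$ | high | $\delta_x$ | $\delta_\star$ |

Fix a rule $f$ and let $b_x=\max\{f(\star)-f(x),0\}$. Let $\Lambda_f$ be the law of $(X,Y)$ when the excluded group is prevented from investing. The outcome $(x,0)$ has probability
$$\frac1{2m}+\frac{1-b_x}{2m}\quad\text{if }x\in B_y,\qquad\qquad\frac1m\Big(1-\frac{b_x}2\Big)\quad\text{if }x\notin B_y .$$
These expressions are equal, and the remaining probability is on $(\star,1)$. So $\Lambda_f$ does not depend on $y$.

To make the population realizable, move the mass that each $P^0$ places on $\operatorname{supp}R_y$ to the point $y$. Since $y\notin B_y$, the rule $h_y$ now separates every group.

Let $v(f)$ be the qualification rate of the excluded group in this population. By (a), $v(f)\le|R_yf-U_yf|+5s/m$. By (c) and $m=s^2$, it follows that $\mathbb E\,v(f)\le7/\sqrt s$.

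Couple the true observation with $\Lambda_f$ by using the same group, cost and preliminary unqualified features. Those features are uniform on $[m]$. The two observations can differ only if the features were moved or a member of the excluded group invests, which has probability at most $s/m+v(f)$. Lemma A.1 with $\delta=8/\sqrt s$ gives $\mathbb E\,v(\hat f)\le8(N+1)/\sqrt s$.

The excluded group has mass at least $1/10$ and optimal rate $1$. Reaching $0.95\,\pi^{\max}$ therefore requires $v(\hat f)\ge1/2$. Success with probability $2/3$ forces $N+1\ge\sqrt s/24=2^{k/8}/24$. ∎

## Appendix E. Proofs for Section 5

### E.1 Proof of Theorem 5.1

We show that SQ learning gives escape with selective labels, and that escape with full feedback gives SQ learning.

**From SQ learning to escape.** If $\max_h\pi(h)\le\epsilon$, any output is acceptable. Otherwise some $h\in\Theta_d$ has advantage at least $\alpha=\epsilon/L$. On the balanced mixture, an agnostic learner with accuracy $\alpha/4$ finds a rule of advantage at least $\alpha/2$. Let it use $q$ queries of tolerance $1/q$.

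Announcing a constant rule yields samples from $P^0$, so we can carry out Lemma A.3. After three repetitions, with probability at least $0.9$, the combined list contains a rule of advantage at least $\gamma=\min\{\alpha/2,1/q\}$.

For each $f$ on the list, announce $(1+f)/2$ repeatedly, implemented by a lottery as in Step 5 of Appendix B.3. Qualified lottery winners are independent samples from $P^1$. Under the good rule they arrive at rate at least $g(\gamma/2)/2$, which is inverse polynomial by the tail assumption. Polynomially many individuals thus suffice to estimate $\beta(h)$ to within $\alpha/2$ for all $h\in\Theta_d$, with probability at least $0.9$. The empirical maximizer has advantage within $\alpha$ of the best, and hence qualification rate within $\epsilon$ of the best.

**From escape to SQ learning.** Fix $\alpha\in(0,1)$. Take an escape procedure with accuracy $g(\alpha)/2$ that uses $N=\mathrm{poly}(d,1/\alpha)$ individuals, and let
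$$\tau=\frac{g(\alpha)}{18L(N+1)} .$$
For any known distribution $\mu$, we can simulate the null run in which every individual has $X\sim\mu$ and $Y=0$. It produces $N+1$ rules, counting the output.

*Claim. If $Ph-\mu h\ge\alpha$ for some $h\in\Theta_d$, then with probability at least $1/2$ one of these rules has $Pf-\mu f>3\tau$.*

To see this, couple the null run with the true run on $(P^0,P^1)=(\mu,P)$, so that they agree until someone invests. Let $B$ be the event that all rules of the null run have advantage at most $3\tau$. The probability that $B$ occurs and the runs differ is at most $3L\tau N\le1/6$. If $B$ occurs and the runs agree, the output has qualification rate at most $3L\tau<g(\alpha)/2$. The best rate is at least $g(\alpha)$, so the procedure has failed. Hence $\Pr[B]\le1/6+1/3$, proving the claim.

Now suppose we can query expectations under an unknown $P$ to within $\tau$. Start with $\mu$ uniform. In each round, simulate $m$ null runs for the current $\mu$ and query all their rules. If some answer exceeds $\mu f+2\tau$, update $\mu$ as in Lemma A.2. Otherwise stop.

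There are at most $S=\ln|\mathcal X|/(2\tau^2)+1$ rounds. Take $m=\lceil\log_2(10S)\rceil$. By the claim, with probability at least $0.9$ the final $\mu$ satisfies $Ph-\mu h<\alpha$ for all $h\in\Theta_d$. Closure under complement then gives $|Ph-\mu h|<\alpha$ for all $h$.

Finally, consider a labeled distribution with class-conditional laws $P^0,P^1$. Estimate $\Pr[Y=1]$ to within $\alpha$ by some $\hat p\in[0,1]$. If label $y$ has estimated mass at least $2\alpha$, then a query to $P^y$ is a ratio of two statistical queries of tolerance $\Omega(\alpha\tau)$, and we use the method above to obtain $\mu^y$. Otherwise we choose $\mu^y$ arbitrarily. With probability at least $0.8$, the quantity
$$\hat p\,(1-\mu^1h)+(1-\hat p)\,\mu^0h$$
is within $5\alpha$ of the error of $h$ for every $h\in\Theta_d$. Minimizing it, with $\alpha=\epsilon/10$, gives an agnostic SQ learner. ∎

### E.2 Proof of Theorem 5.2

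Let $b=\lceil\log_2(1/\eta)\rceil$. An individual is described by $b$ blocks $z^1,\dots,z^b\in\{0,1\}^n$, which are uniform under $P^0$. Draw a uniformly random nonempty $S\subseteq[n]$, and let $t_j=\sum_{i\in S}z^j_i$. Let $P^1$ be the uniform distribution conditioned on every $t_j$ being even.

**A linear rule is nearly perfect.** Let $\Delta=\sqrt{n\ln(4b/\eta)}$, and let $W$ be the set of even integers within $\Delta$ of $|S|/2$. Consider the rule that accepts when
$$\sum_{j\le b}\ \prod_{e\in W}(t_j-e)^2\le0,$$
that is, when every $t_j$ lies in $W$. Its false positive rate is at most $2^{-b}\le\eta$. Each block is conditioned on an event of probability $1/2$, so by Hoeffding's inequality its false negative rate is at most $4be^{-2\Delta^2/n}\le\eta$.

Let the features be all multilinear monomials of degree at most $2\Delta+2$ within each block. The rule is linear in these features, and there are at most $b(n+1)^{2\Delta+2}$ of them. Padding with zeros, we can fit them in dimension $d$ with $n=\Omega_\eta\big((\log d/\log\log d)^2\big)$.

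**No fixed rule has much advantage.** Any rule is a function $f$ of $(z^1,\dots,z^b)$. The density of $P^1$ with respect to $P^0$ is $\prod_j(1+(-1)^{t_j})$. Hence
$$\beta(f)=\sum_{\emptyset\ne T\subseteq[b]}P^0(f\chi_{S,T}),\qquad\chi_{S,T}=\prod_{j\in T}(-1)^{t_j}.$$
The characters $\chi_{S,T}$ are distinct for distinct pairs $(S,T)$. The Cauchy–Schwarz inequality and Parseval's identity give $\mathbb E_S\,\beta(f)^2\le2^b/(2^n-1)$, and so
$$\mathbb E_S\,\pi(f)\le L\,2^{(b+1-n)/2}.$$
Let $\Lambda_f$ draw $X\sim P^0$ and set $Y=0$. Its distance from the true law is $\pi(f)$. Lemma A.1 gives $\mathbb E\,\pi(\hat f)\le L(N+1)2^{(b+1-n)/2}$ on average over $S$, and hence for some $S$. Substituting the value of $n$ completes the proof. ∎
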